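\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times,dsfont,enumitem,natbib,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\rset{\mathbb{R}}
\def\zset{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\PE{\mathbb{E}}
\def\rme{\mathrm{e}}
\def\Tf{\mathrm{T}}
\def\Tb{\mathrm{S}}
\def\Normal{\mathrm{N}}
\def\mass{\mathrm{M}}
\def\Id{\operatorname{Id}}
\def\Leb{\operatorname{Leb}}
\def\bpi{\bar{\pi}}
\def\brho{\bar{\rho}}
\def\msb{\mathsf{B}}
\def\msc{\mathsf{C}}
\def\msd{\mathsf{D}}
\def\msf{\mathsf{F}}
\def\msg{\mathsf{G}}
\def\mso{\mathsf{O}}
\def\msv{\mathsf{V}}
\def\tmix{t_{\mathrm{mix}}}
\newcommand{\1}{\mathds{1}}
\newcommand{\hyp}[1]{\textbf{H}\ref{#1}}
\newcommand{\tvnorm}[1]{\| #1 \|_{\mathrm{TV}}}

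\title{The Cost of Cold Momenta in Non-Equilibrium Orbit Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Non-Equilibrium Orbit (NEO) samplers of Thin et al.\ carry draws from a proposal to the modes of a target along damped Hamiltonian orbits. We determine how much this can gain over plain importance sampling (IS) for targets $\pi_n\propto\rme^{-nu}$ on $\rset^d$ as $n\to\infty$. Here $u$ is smooth with finitely many nondegenerate global minimizers, and the proposal is fixed and light-tailed.
For every fixed, locally stable integrator and every choice of orbit weights, NEO needs order $n^{d/2}$ orbits, however long they are. This is the sample size of plain IS.
The cause is that the initial momentum is drawn at the temperature of the target. If it is drawn $\tau\in[1,n]$ times hotter and the integrator is underdamped at the minimizers, the optimal relative second moment has exact order $(n/\tau)^{d/2}$. For stronger damping we find the exact order when $u$ is quadratic or $\tau$ is below an explicit power of $n$.
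For Gaussian targets we prove a non-asymptotic lower bound on the total cost which holds for every dimension, mass matrix, stepsize and friction. The same bounds govern the mixing time of NEO-MCMC with independent proposals.
\end{abstract}

\section{Introduction}
Let $\pi$ be a probability density function (pdf) on $\rset^d$, known up to a normalizing constant $Z$, and let $\rho$ be a pdf which is easy to sample. We study targets that are much more concentrated than $\rho$, of the form $\pi_n\propto\rme^{-nu}$ with $n$ large. The parameter $n$ is an inverse temperature in statistical physics and a number of observations in Bayesian inference. Importance Sampling (IS) from $\rho$ then needs order $n^{d/2}$ draws, because a draw is useful only if it lands within $O(n^{-1/2})$ of a minimizer of $u$; see \cite{agapiou2017,chatterjee2018,schillings2020}.

A natural remedy is to move the draws downhill. In Hamiltonian IS \citep{neal2005,caterini2018}, the momentum starts at a high temperature and is cooled along a deterministic trajectory. The Non-Equilibrium IS method of \cite{rotskoff2019} averages over whole trajectories of a damped Hamiltonian flow, started uniformly below an energy level. \cite{thin2021} introduced NEO-IS, a discrete-time version which is exactly unbiased, and the Markov chain Monte Carlo sampler NEO-MCMC; see \cite{neklyudov2022} for a related sampler. In NEO the initial momentum is drawn at the temperature of the \emph{target}. Its guarantees are expressed through two constants, the second moment $E^\varpi$ and the supremum $M^\varpi$ of the normalized one-orbit estimator. \cite{thin2021} do not determine how small these constants can be made, and they ask about the influence of the orbit weights $\varpi$.

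Little is known about this question. On the positive side, \cite{rotskoff2019} argue that their estimator has vanishing variance for a single well in the small-friction limit, and \cite{cao2022} construct zero-variance flows from a Poisson equation involving the normalized target. On the negative side, the closest result we know is Proposition~3.2 of \cite{chen2022}. It shows, on a Gaussian example, that the endpoint of a Hamiltonian flow with tempered momentum cannot match the target. It concerns a single time and does not apply to mixtures along an orbit.

We show that the temperature of the initial momentum imposes a limit which no choice of weights removes. The contributions of this paper are the following. The first three assume a smooth potential with nondegenerate minimizers and a fixed light-tailed proposal (\hyp{h:u} and \hyp{h:rho} below).
\begin{enumerate}[label=\textbf{(\roman*)}]
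\item For any fixed integrator which is stable at the minimizers, $\inf_\varpi E^\varpi$ has order $n^{d/2}$, as for plain IS. With $o(n^{d/2})$ orbits, the ratio of the estimate to $Z$ tends to zero in probability. This is so even when every orbit converges to a mode.
\item For such an integrator, we heat the initial momentum by a factor $\tau\in[1,n]$, as in \cite{neal2005}, and bound $M^\varpi$ by an explicit rate in $n$, $\tau$ and the damping. The rate is optimal if the integrator is underdamped, if $u$ is quadratic, or if $\tau$ is below an explicit power of $n$.
\item Letting the friction $\gamma$ and the stepsize $h$ vanish with $n$, with $h^2=O(\gamma)$, does not bring the total cost below order $(n/\tau)^{d/2}$.
\item For Gaussian targets, we give a lower bound on the total cost with explicit constants and no restriction on the dimension or the tuning.
\item We transfer these bounds to the mixing time of NEO-MCMC with independent proposals.
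\end{enumerate}

\section{NEO-IS with a fixed integrator}
\label{sec:is}
In this section, we recall the estimator and optimize it over the weights. Let $\bpi$ and $\brho$ be positive pdfs on $\rset^{2d}$, let $\Tf$ be a diffeomorphism, and let $\brho_j$ be the pushforward of $\brho$ by $\Tf^j$. A \emph{weight sequence} is a finitely supported nonnegative sequence $(\varpi_k)_{k\in\zset}$ with $\varpi_0>0$. We write $|\varpi|$ for the number of its nonzero terms. Set
\begin{equation}
\label{eq:W}
W_k(x)=\frac{\varpi_k\,\bpi(\Tf^kx)}{\sum_{j\in\zset}\varpi_j\,\brho_j(\Tf^kx)}\;,\qquad W(x)=\sum_{k\in\zset}W_k(x)\;.
\end{equation}
Given i.i.d.\ draws $X^1,\dots,X^N$ from $\brho$, the NEO-IS estimator $\widehat Z_N$ satisfies $\widehat Z_N/Z=N^{-1}\sum_{i=1}^NW(X^i)$. A change of variables shows that, for every measurable $f\geq0$,
\begin{equation}
\label{eq:unbiased}
\PE_{X\sim\brho}\Big[\sum\nolimits_{k\in\zset}W_k(X)f(\Tf^kX)\Big]=\bpi(f)\;.
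\end{equation}
The two constants of \cite{thin2021} are
\[
E^\varpi=\PE_{X\sim\brho}[W(X)^2]\;,\qquad M^\varpi=\sup\nolimits_xW(x)\;.
\]
They satisfy $1\leq E^\varpi\leq M^\varpi$, and the relative mean squared error of $\widehat Z_N$ is $(E^\varpi-1)/N$.

All our lower bounds come from a part of the target which few orbits visit. This is the usual way to bound the sample size of IS from below \citep{chatterjee2018}; the work lies in finding such a part. We call a pair of Borel sets $(\msg,\mso)$ an \emph{$(\alpha,\vartheta)$-obstruction} if
\[
\bpi(\msg)\geq\alpha\;,\qquad\brho(\mso)\leq\vartheta\;,\qquad\Tf^{-k}\msg\subset\mso\ \text{ whenever }\varpi_k>0\;.
\]
\begin{lemma}
\label{lem:obstruction}
If $(\msg,\mso)$ is an $(\alpha,\vartheta)$-obstruction, then $\brho(W\1_\mso)\geq\alpha$ and $E^\varpi\geq\alpha^2/\vartheta$. Moreover, $\PP(\widehat Z_N/Z\geq t)\leq N\vartheta+(1-\alpha)/t$ for all $t>0$.
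\end{lemma}
The proof is in Appendix~\ref{app:obstruction}.

\paragraph{Conformal Hamiltonian transform}
For a mass matrix $\mass$, a stepsize $h>0$ and a friction $\gamma>0$, put $a=\rme^{-\gamma h}$. \cite{thin2021} use the conformal symplectic Euler map \citep{franca2020}
\begin{equation}
\label{eq:general}
\Tf(q,p)=(q+h\mass^{-1}p',p')\;,\qquad p'=ap+h\nabla\log\pi(q)\;,
\end{equation}
with $\bpi=\pi\otimes\Normal(0,\mass)$. We take $\brho=\rho\otimes\Normal(0,\tau\mass)$ with $\tau\geq1$. \textbf{The algorithm of \cite{thin2021} is the case $\tau=1$.}

For $\pi=\pi_n\propto\rme^{-nu}$ we take the mass proportional to $n$, so that the dynamics does not depend on $n$. After a linear change of coordinates we may assume $\mass=n\Id$. In terms of the velocity $v=p/n$,
\begin{equation}
\label{eq:scaled}
\begin{gathered}
\Tf(q,v)=(q+hv',v')\;,\qquad v'=av-h\nabla u(q)\;,\\
\bpi=\pi_n\otimes\Normal(0,n^{-1}\Id)\;,\qquad\brho=\rho\otimes\Normal(0,\tau n^{-1}\Id)\;.
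\end{gathered}
\end{equation}
Consider the following assumptions.
\begin{assumption}
\label{h:u}
The function $u\geq0$ is $\mathrm{C}^3$. Its zero set $\mathcal M$ is finite and nonempty, $\nabla^2u$ is positive definite on $\mathcal M$, and $u$ is bounded away from $0$ outside every neighbourhood of $\mathcal M$.
\end{assumption}
\begin{assumption}
\label{h:rho}
The pdf $\rho$ is continuous and positive, $\sup_q(1+|q|)^\ell\rho(q)<\infty$ for all $\ell\geq0$, and $\rme^{-n_0u}/\rho$ is bounded for some $n_0$.
\end{assumption}
We call \emph{frequencies} the square roots of the eigenvalues of the matrices $\nabla^2u(q_*)$, $q_*\in\mathcal M$.
\begin{assumption}
\label{h:stable}
Every frequency $\omega$ satisfies $h^2\omega^2<2(1+a)$.
\end{assumption}
Under \hyp{h:u}, \hyp{h:rho} holds if $\rho$ is Gaussian and $u$ grows at least quadratically. \hyp{h:stable} says exactly that the fixed points $(q_*,0)$ of $\Tf$ are linearly attracting. We assume neither convexity of $u$ nor global stability of $\Tf$. In this section, $c,C$ are positive constants which may depend on $d,u,\rho,h,\gamma$, but not on $n,\tau,N,\varpi$.

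\begin{theorem}
\label{theo:cold}
Assume \hyp{h:u}, \hyp{h:rho}, \hyp{h:stable} and $\tau=1$. Then, for all large $n$,
\[
c\,n^{d/2}\leq\inf_\varpi E^\varpi\leq\inf_\varpi M^\varpi\leq C\,n^{d/2}\;,
\]
and plain IS attains the upper bound. If $N=o(n^{d/2})$, then $\widehat Z_N/Z\to0$ in probability as $n\to\infty$, for any weight sequences, possibly depending on $n$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The mechanism is as follows. The proposal lies in a layer of thickness $n^{-1/2}$ around $\{v=0\}$, while the target occupies balls of radius $n^{-1/2}$. The map $\Tf$ does bring distant parts of the layer to these balls. But it contracts in every direction, so they arrive as very thin sheets. We show that the sheets which arrive after step $J$ cover, all together, an exponentially small fraction (in $J$) of the target. The rest of the target is reached only by a fraction $O(n^{-d/2})$ of the orbits.

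\paragraph{Heating the momentum}
This picture suggests thickening the layer. The benefit depends on how evenly $\Tf$ contracts. At a fixed point, the differential of $\Tf^{-1}$ splits into $2\times2$ blocks, one for each frequency $\omega$. In the coordinates $(\omega q,v)$ along the corresponding eigenvector, the block is
\begin{equation}
\label{eq:block}
B_\eta=\begin{pmatrix}1&-\eta\\ \eta/a&(1-\eta^2)/a\end{pmatrix}\;,\qquad\eta=h\omega\;.
\end{equation}
It has determinant $1/a$, and its eigenvalues are nonreal if and only if $|1-\eta|<\sqrt a$. We call $\Tf$ \emph{underdamped}, \emph{critical} or \emph{overdamped} according as $\max_\omega|1-h\omega|$ is smaller than, equal to or larger than $\sqrt a$. Let $\Lambda$ be the largest spectral radius of these blocks. Under \hyp{h:stable} all their eigenvalues have modulus larger than $1$, so $a^{-1/2}\leq\Lambda<a^{-1}$. Define $\beta\in(0,1]$ and $R_n$ by
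\begin{equation}
\label{eq:rate}
\Lambda^{1+\beta}=a^{-1}\;,\qquad R_n=\big(n/\tau^{\beta}\big)^{d/2}(1+\log\tau)^{2d\iota}\;,
\end{equation}
where $\iota=1$ in the critical case and $\iota=0$ otherwise. Thus $\beta$ is the ratio of the slowest to the fastest exponential contraction rate, and $\beta=1$ unless $\Tf$ is overdamped.

\begin{theorem}
\label{theo:hot}
Assume \hyp{h:u}, \hyp{h:rho} and \hyp{h:stable}. The following holds for all large $n$ and all $\tau\in[1,n]$.
\begin{enumerate}[label=(\alph*)]
\item The weights $\varpi=\1_{\{0,\dots,K\}}$ with $K=2\lceil\log(\tau)/(\gamma h)\rceil$ satisfy $M^\varpi\leq CR_n$.
\item Every weight sequence satisfies $E^\varpi\geq cR_n$ in each of the following cases: \emph{(i)} $\Tf$ is underdamped; \emph{(ii)} $\tau\leq n^{\beta'}$ for a fixed $\beta'\in[0,\beta)$, on which the constants may depend; \emph{(iii)} $u$ is quadratic.
\end{enumerate}
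\end{theorem}
Part (b) is proved in Appendix~\ref{app:lower} and part (a) in Appendix~\ref{app:upper}. In cases (i)--(iii), this answers the question of \cite{thin2021} on the weights up to a constant factor: a flat forward window of logarithmic length is optimal. In the underdamped case, bounded relative variance is achievable if and only if $\tau$ has order $n$.

\begin{remark}
The lower bounds above use only \eqref{eq:unbiased} and $W_k\geq0$. They therefore also hold for weights which depend on the starting point or have infinite support, as long as these two properties are kept.
\end{remark}
\begin{remark}
One may multiply $\rme^{-nu}$ by a bounded, positive and continuous function, such as a prior, while keeping $\Tf$ unchanged. The proofs are the same, since they use $\pi_n$ only through \eqref{eq:laplace} and \eqref{eq:mass} below.
\end{remark}

\section{NEO-IS with a tuned integrator}
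\label{sec:tuned}
We now let $h$ and $\gamma$ depend on the target. An integrator with very small friction needs very long orbits, so the length of the orbits must be charged. We measure the cost by $|\varpi|E^\varpi$: a relative mean squared error $\epsilon^2$ requires $|\varpi|(E^\varpi-1)/\epsilon^2$ evaluations of the target.

The first result covers the small-friction limit. Let $\omega_-$ and $\omega_+$ be the smallest and the largest frequency.
\begin{theorem}
\label{theo:friction}
Consider \eqref{eq:scaled} under \hyp{h:u} and \hyp{h:rho}, and let $A>0$. There exist $c>0$ and $n_1$, depending only on $u,\rho,A$, such that
\[
|\varpi|\,E^\varpi\geq c\,(n/\tau)^{d/2}
\]
for all $n\geq n_1$, all $\tau\in[1,n]$, all weight sequences, and all $\gamma,h>0$ with $\gamma\leq\omega_-$, $h\leq1/\omega_+$ and $h^2\leq A\gamma$.
\end{theorem}
The proof is in Appendix~\ref{app:friction}. Any fixed pair $(h,\gamma)$ in this range is underdamped, because $1-\sqrt a<\gamma h/2<h\omega\leq1$. By Theorem~\ref{theo:hot}(a), the bound is therefore attained up to a factor $O(1+\log\tau)$.

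For Gaussian targets we need neither asymptotics nor any condition on the tuning.
\begin{theorem}
\label{theo:gauss}
Let $\pi$ be a Gaussian pdf and $\rho$ a bounded positive pdf on $\rset^d$, and let $\Tf$ be given by \eqref{eq:general}. For every positive definite $\mass$, all $h,\gamma>0$, all $\tau\geq1$ and every weight sequence,
\[
|\varpi|\,E^\varpi\geq\frac{1}{8\,(144\,\tau)^{d/2}}\;\frac{\|\pi\|_\infty}{\|\rho\|_\infty}\;.
\]
\end{theorem}
The proof is in Appendix~\ref{app:gauss}. Suppose that $\rho$ is a Gaussian with the same mean as $\pi$ and a larger covariance. Plain IS then has relative second moment at most $\|\pi/\rho\|_\infty=\|\pi\|_\infty/\|\rho\|_\infty$. So with $\tau=1$, no tuning improves on the cost of IS by more than a factor $8\cdot12^d$, however concentrated the target is.

\section{NEO-MCMC}
\label{sec:mcmc}
We consider NEO-MCMC with $N\geq2$ and independent proposals. At step $m$, it sets $X^1=Y_{m-1}$, draws $X^2,\dots,X^N$ independently from $\brho$, and selects $Y_m=X^i$ with probability proportional to $W(X^i)$. It then outputs $U_m=\Tf^kY_m$ with probability $W_k(Y_m)/W(Y_m)$. By Theorems~4 and~5 of \cite{thin2021}, see also \cite{andrieu2018}, the kernel $P$ of $(Y_m)$ leaves $\tilde\pi=W\brho$ invariant, and
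\begin{equation}
\label{eq:doeblin}
\sup_y\tvnorm{P^m(y,\cdot)-\tilde\pi}\leq\Big(1-\frac{N-1}{2M^\varpi+N-2}\Big)^m\;.
\end{equation}
Here the total variation distance is normalized to lie in $[0,1]$. Let $\tmix$ be the first $m\geq1$ for which the left-hand side is at most $1/4$.
\begin{theorem}
\label{theo:mcmc}
\begin{enumerate}[label=(\alph*)]
\item In the setting of Theorem~\ref{theo:hot}, the weights of part (a) give $\tmix\leq C(1+R_n/N)$. In cases (i)--(iii), every weight sequence gives $\tmix\geq c(1+R_n/N)$.
\item In the setting of Theorem~\ref{theo:cold}, let $Y_0\sim\brho$, $m\geq1$ and $mN=o(n^{d/2})$. Then $\tvnorm{\operatorname{Law}(U_m)-\bpi}\to1$ as $n\to\infty$, for any weight sequences.
\item Theorems~\ref{theo:friction} and~\ref{theo:gauss} remain true with $N\tmix$ in place of $E^\varpi$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:mcmc}. The distances are taken on the phase space $\rset^{2d}$, where the algorithm runs. Part (a) shows that \eqref{eq:doeblin}, optimized over the weights, gives the right order in both $n$ and $N$ in cases (i)--(iii).

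\section{Examples}
\paragraph{An exponential gap in the dimension}
Let $\pi=\Normal(0,n^{-1}\Id)$ and $\rho=\Normal(0,\Id)$ with $n>144$. For $\tau=1$, Theorem~\ref{theo:gauss} gives $|\varpi|E^\varpi\geq(n/144)^{d/2}/8$ for every tuning. Now take $\tau=n$, $a=n^{-1/2}$ and $h^2=1+a$ in \eqref{eq:scaled}. The blocks of $\Tf$ have trace $0$ and determinant $a$, so $\Tf^2=-a\Id$ and $\brho_2=\bpi$. By \eqref{eq:W}, the weights $\1_{\{0,2\}}$ give $M^\varpi\leq2$ in every dimension.

\paragraph{A multimodal target}
Let $u(q)=\sum_{i=1}^d(q_i^2-1)^2/8$, which has $2^d$ minimizers, all with frequencies $1$. Let $\rho$ be Gaussian, $h=1/2$ and $\gamma=1$, so that $\Tf$ is underdamped. Fix $d$ and $N$. With $\tau=1$, the best mixing time over all weights has order $n^{d/2}$. With $\tau=n$ and $K=2\lceil2\log n\rceil$, the mixing time is bounded in $n$.

\paragraph{Too much friction}
Let $u(q)=|q|^2/2$, let $\rho$ be Gaussian, and take $\tau=n$. By Theorem~\ref{theo:hot}, under \hyp{h:stable}, $\inf_\varpi E^\varpi$ has order $1$, $(\log n)^{2d}$ or $n^{(1-\beta)d/2}$ according as $\Tf$ is underdamped, critical or overdamped. For $\gamma>2$, the exponent $\beta$ tends to $(\gamma-\sqrt{\gamma^2-4})/(\gamma+\sqrt{\gamma^2-4})$ as $h\to0$.

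\section{Conclusion}
For concentrated targets with nondegenerate modes and a fixed stable integrator, NEO with momenta at the target temperature improves on IS by at most a constant factor. This constant may be large, so our results do not conflict with the experiments of \cite{thin2021}. Heating the initial momentum improves the order in $n$, and in the underdamped case it can make the relative variance bounded.

Three questions remain open. We have no lower bound matching Theorem~\ref{theo:hot}(a) when $u$ is not quadratic, $\Tf$ is not underdamped and $\tau\geq n^{\beta-o(1)}$. Outside the Gaussian case, we have not tracked how the constants depend on $d$. Finally, Theorem~\ref{theo:mcmc} does not cover the variant of NEO-MCMC with dependent proposals.

\begin{thebibliography}{99}
\bibitem[Agapiou et al.(2017)]{agapiou2017}
Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A.~M. (2017). Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science}, 32(3).

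\bibitem[Andrieu et al.(2018)]{andrieu2018}
Andrieu, C., Lee, A., and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24(2).

\bibitem[Cao and Vanden-Eijnden(2022)]{cao2022}
Cao, Y. and Vanden-Eijnden, E. (2022). Learning optimal flows for non-equilibrium importance sampling. arXiv:2206.09908.

\bibitem[Caterini et al.(2018)]{caterini2018}
Caterini, A.~L., Doucet, A., and Sejdinovic, D. (2018). Hamiltonian variational auto-encoder. arXiv:1805.11328.

\bibitem[Chatterjee and Diaconis(2018)]{chatterjee2018}
Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28(2).

\bibitem[Chen et al.(2022)]{chen2022}
Chen, N., Xu, Z., and Campbell, T. (2022). Bayesian inference via sparse Hamiltonian flows. arXiv:2203.05723.

\bibitem[Fran\c{c}a et al.(2020)]{franca2020}
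Fran\c{c}a, G., Sulam, J., Robinson, D.~P., and Vidal, R. (2020). Conformal symplectic and relativistic optimization. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Neal(2005)]{neal2005}
Neal, R.~M. (2005). Hamiltonian importance sampling. Talk at the BIRS workshop \emph{Mathematical Issues in Molecular Dynamics}.

\bibitem[Neklyudov and Welling(2022)]{neklyudov2022}
Neklyudov, K. and Welling, M. (2022). Orbital MCMC. In \emph{AISTATS}. arXiv:2010.08047.

\bibitem[Rotskoff and Vanden-Eijnden(2019)]{rotskoff2019}
Rotskoff, G.~M. and Vanden-Eijnden, E. (2019). Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling. \emph{Physical Review Letters}, 122:150602.

\bibitem[Schillings et al.(2020)]{schillings2020}
Schillings, C., Sprungk, B., and Wacker, P. (2020). On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. \emph{Numerische Mathematik}, 145.

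\bibitem[Thin et al.(2021)]{thin2021}
Thin, A., Janati, Y., Le~Corff, S., Ollion, C., Doucet, A., Durmus, A., Moulines, \'E., and Robert, C. (2021). NEO: Non equilibrium sampling on the orbit of a deterministic transform. arXiv:2103.10943.
\end{thebibliography}

\appendix

\section{Proofs}
\subsection{Additional notation}
Write $\Tb=\Tf^{-1}$. For every $k\in\zset$, the map $\Tb^k$ multiplies the Lebesgue measure $\Leb$ by $a^{-dk}$. We write $x\asymp y$ if $cy\leq x\leq Cy$.

In the setting \eqref{eq:scaled}, put $s=\sqrt{\tau/n}\leq1$ and $H(q,v)=u(q)+|v|^2/2$. For $q_*\in\mathcal M$, put $z_*=(q_*,0)$ and let $\msb_r$ be the closed ball with centre $z_*$ and radius $r/\sqrt n$. Under \hyp{h:u} and \hyp{h:rho}, Laplace's method gives $\int\rme^{-nu}\asymp n^{-d/2}$. Hence, for large $n$,
\begin{equation}
\label{eq:laplace}
\bpi\leq Cn^d\rme^{-nH}\;,\qquad\brho\leq Cs^{-d}\;,\qquad\frac{\bpi}{\brho}(q,v)\leq Cn^ds^d\,\rme^{-nu(q)/2-n(1-1/\tau)|v|^2/2}\;.
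\end{equation}
It also gives positive numbers $(\alpha_*)_{q_*\in\mathcal M}$ with sum $1$ such that
\begin{equation}
\label{eq:mass}
\lim_{r\to\infty}\lim_{n\to\infty}\bpi(\msb_r)=\alpha_*\;.
\end{equation}

Let $g_k=(k+1)^\iota\Lambda^k$ and, for $t\geq1$, let $k_t=\min\{k\geq0:g_k\geq\sqrt t\}$. Then
\begin{equation}
\label{eq:g}
\Lambda\leq g_{k+1}/g_k\leq2\Lambda\;,\qquad\sqrt t\leq g_{k_t}\leq2\Lambda\sqrt t\;,
\end{equation}
so $k_t+1\asymp1+\log t$. Since $a^{-1}=\Lambda^{1+\beta}$, and $\beta=1$ when $\iota=1$, we obtain
\begin{equation}
\label{eq:R}
a^{-k_t}\asymp t^{(1+\beta)/2}(1+\log t)^{-2\iota}\;,\qquad R_n\asymp n^ds^da^{dk_\tau}\;.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:obstruction}}
\label{app:obstruction}
If $W_k(x)\1_\msg(\Tf^kx)>0$, then $x\in\mso$. So \eqref{eq:unbiased} with $f=\1_\msg$ and the Cauchy--Schwarz inequality give
\[
\alpha\leq\brho(W\1_\mso)\leq(E^\varpi\vartheta)^{1/2}\;.
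\]
With probability at least $1-N\vartheta$, no $X^i$ lies in $\mso$. On this event $\widehat Z_N/Z$ equals $N^{-1}\sum_i(W\1_{\mso^c})(X^i)$, a variable with mean at most $1-\alpha$. Markov's inequality gives the last claim. \qed

\subsection{Supporting lemmas}
The first lemma says that a backward orbit of the linearized map cannot spread in position without spreading in momentum. It holds for every stepsize and friction.
\begin{lemma}
\label{lem:rows}
Let $a\in(0,1)$, $\eta>0$ and $k\geq0$. The rows $r_1,r_2$ of $a^{k/2}B_\eta^k$ satisfy
\[
|r_2|^2\geq1/2\;,\qquad|r_1\cdot r_2|\leq2|r_2|^2\;,\qquad|r_1|^2\leq8|r_2|^2\;.
\]
\end{lemma}
\begin{proof}
Put $b=(\eta^2+a-1)/\eta$. The matrices with rows $(y+bx,-ax)$ and $(x,y)$ form a linear space containing $\Id$ and $B_\eta$. By the Cayley--Hamilton theorem it contains $a^{k/2}B_\eta^k$. Write $r_2=(x,y)$. Since the determinant is $1$,
\begin{equation}
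\label{eq:det}
y^2+bxy+ax^2=1\;,\qquad r_1\cdot r_2=(1-a)xy+bx^2\;.
\end{equation}

Suppose first that $|b|\leq2\sqrt a$. Then $1\leq(|y|+\sqrt a|x|)^2\leq2|r_2|^2$, and $|r_1\cdot r_2|\leq\{(1-a)/2+2\sqrt a\}|r_2|^2\leq2|r_2|^2$.

Suppose now that $|b|>2\sqrt a$. We show by induction on $k$ that
\begin{equation}
\label{eq:sign}
y\neq0\;,\qquad bxy\leq0\;,\qquad\sqrt a|x|\leq|y|\;.
\end{equation}
For $k=0$ we have $(x,y)=(0,1)$. Next, $(x,y)B_\eta=(y/a)(w,1-\eta w)$ with $w=ax/y+\eta$.
\begin{itemize}
\item If $b<-2\sqrt a$, then $\eta+\sqrt a<1$. From $x/y\in[0,a^{-1/2}]$ we get $w\in(0,1)$. Hence $1-\eta w>\sqrt a$ and $w/(1-\eta w)\in[0,a^{-1/2}]$.
\item If $b>2\sqrt a$, then $\eta>1+\sqrt a$. From $x/y\in[-a^{-1/2},0]$ we get $w>1$. Hence $\eta-1/w>\sqrt a$ and $w/(1-\eta w)=-1/(\eta-1/w)\in[-a^{-1/2},0]$.
\end{itemize}
This proves \eqref{eq:sign}. By \eqref{eq:det}, we then have $1\leq y^2+ax^2\leq|r_2|^2$ and $|bxy|\leq y^2+ax^2\leq2y^2$. Thus $|b|x^2\leq2|xy|$ and $|r_1\cdot r_2|\leq3|xy|\leq2|r_2|^2$.

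In both cases, Lagrange's identity gives $|r_1|^2|r_2|^2=1+(r_1\cdot r_2)^2\leq8|r_2|^4$.
\end{proof}

The second lemma justifies the linearization until the backward orbit reaches a fixed distance from $z_*$.
\begin{lemma}
\label{lem:linear}
Assume \hyp{h:u}. Let $B$ be the differential of $\Tb$ at $z_*$, and suppose that $\|B^k\|\leq C_0g_k$ for all $k\geq0$. There exist $\delta\in(0,1/(2C_0)]$ and $C$ such that, whenever $k\geq0$ and $g_k|y|\leq\delta$,
\[
|\Tb^k(z_*+y)-z_*-B^ky|\leq Cg_k^2|y|^2\;,\qquad|\Tb^k(z_*+y)-z_*|\leq2C_0g_k|y|\;.
\]
\end{lemma}
\begin{proof}
Put $y_i=\Tb^i(z_*+y)-z_*$. As $\Tb$ is $\mathrm C^2$, we have $|y_{i+1}-By_i|\leq C_1|y_i|^2$ when $|y_i|\leq1$. Assume by induction that $|y_i|\leq2C_0g_i|y|\leq1$ for all $i<k$. Using $g_i\leq\Lambda^{i-k}g_k$,
\[
|y_k-B^ky|\leq4C_0^3C_1|y|^2\sum_{i<k}g_{k-1-i}\,g_i^2\leq C_2g_k^2|y|^2\;,\qquad C_2=4C_0^3C_1\sum_{\ell\geq1}g_{\ell-1}\Lambda^{-2\ell}<\infty\;.
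\]
If $C_2\delta\leq C_0$, this gives $|y_k|\leq2C_0g_k|y|$ and closes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:cold} and Theorem~\ref{theo:hot}(b)}
\label{app:lower}
Both results follow from one construction, carried out at a single minimizer.
\begin{proposition}
\label{prop:main}
Assume \hyp{h:u}, \hyp{h:rho} and \hyp{h:stable}. Fix $q_*\in\mathcal M$, and define the damping regime, $\Lambda$, $\beta$, $\iota$, $g_k$ and $R_n$ from the frequencies at $q_*$ only. Assume one of the conditions (i)--(iii) of Theorem~\ref{theo:hot}(b). For every $\epsilon>0$ there is $C$ such that, for all large $n$, some Borel set $\msg$ contained in a ball $\msb_r$ with $r$ fixed satisfies
\[
\bpi(\msg)\geq\alpha_*-\epsilon\;,\qquad\brho\Big(\bigcup\nolimits_{k\in\zset}\Tb^k\msg\Big)\leq C/R_n\;.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:mass}, fix $r$ with $\bpi(\msb_r)\geq\alpha_*-\epsilon/2$ for large $n$. Let $\zeta\in(1,\Lambda)$, to be chosen in Step~3. For $j\geq0$, define
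\begin{align*}
\msd_j&=\{(q,v):|q-q_*|\leq\zeta^j,\ |v|\leq s\zeta^j\}\;,\\
\msf_j&=\{\xi\in\rset^{2d}:|\xi|\leq r,\ \Tb^{k_\tau+j}(z_*+\xi/\sqrt n)\in\msd_j\}\;.
\end{align*}
The proposal density is very small outside $\msd_j$. We bound $\Leb(\msf_j)$ in two ways, and then remove these sets from the ball.

\emph{Step 1: early times.} Let $B$ be the differential of $\Tb$ at $z_*$ and let $\Pi(q,v)=v$. The matrix $B$ is a direct sum of blocks \eqref{eq:block}, after a change of basis which acts separately on $q$ and $v$. A block is diagonalizable unless $|1-\eta|=\sqrt a$, in which case it is similar to a Jordan block with spectral radius $a^{-1/2}$. Hence $\|B^k\|\asymp g_k$. The last inequality of Lemma~\ref{lem:rows} then gives $\|\Pi B^k\|\geq cg_k$.

Let $k=k_\tau+j$, and suppose that $g_kr/\sqrt n\leq\delta$. By Lemma~\ref{lem:linear}, every $\xi\in\msf_j$ satisfies
\[
|\Pi B^k\xi|\leq\sqrt\tau\,\zeta^j+Cg_k^2/\sqrt n\;.
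\]
So $\msf_j$ lies in a slab, orthogonal to a top right singular vector of $\Pi B^k$, whose half-width is the right-hand side divided by $\|\Pi B^k\|$. Since $g_k\geq\Lambda^j\sqrt\tau$, we obtain
\begin{equation}
\label{eq:early}
\Leb(\msf_j)\leq C\big\{(\zeta/\Lambda)^j+g_{k_\tau+j}/\sqrt n\big\}\;.
\end{equation}
If $g_kr/\sqrt n>\delta$, then \eqref{eq:early} holds trivially for a large enough $C$. If $u$ is quadratic, then $\Tb$ is affine and \eqref{eq:early} holds for all $j$ without its second term.

\emph{Step 2: late times.} The set $z_*+\msf_j/\sqrt n$ is contained in $\Tf^{k_\tau+j}\msd_j$. By \eqref{eq:R},
\begin{equation}
\label{eq:late}
\Leb(\msf_j)\leq n^da^{d(k_\tau+j)}\Leb(\msd_j)\leq CR_n(a\zeta^2)^{dj}\;.
\end{equation}
This uses nothing about $u$ away from $q_*$.

\emph{Step 3: the two ranges overlap.} We claim that, for a suitable $\zeta$, there are constants $C$ and $\kappa<1$ such that
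\begin{equation}
\label{eq:geometric}
\Leb(\msf_j)\leq C\kappa^j\qquad\text{for all }j\geq0\text{ and all large }n\;.
\end{equation}
In case (iii) this is Step~1. For the other cases, put $\Delta=k_n-k_\tau\geq0$. We first check that, for some fixed $\nu\in(0,1)$,
\begin{equation}
\label{eq:overlap}
R_n\leq Ca^{-\nu d\Delta}\;.
\end{equation}
In case (i), \eqref{eq:R} gives $a^{-\Delta}\asymp n/\tau$, so $\nu=1/2$ works. In case (ii), \eqref{eq:R} gives $a^{-d\Delta}\leq Cn^d$ and
\[
R_na^{d\Delta}\leq C(\tau/n^\beta)^{d/2}(1+\log n)^{2d}\leq Cn^{-(\beta-\beta')d/4}\;,
\]
so $\nu=1-(\beta-\beta')/4$ works.

Fix $\nu'\in(\nu,1)$, and choose $\zeta\in(1,\Lambda)$ with $a^{1-\nu/\nu'}\zeta^2<1$. If $j\leq\nu'\Delta$, then \eqref{eq:g} gives
\[
g_{k_\tau+j}/\sqrt n\leq C\Lambda^{j-\Delta}\leq C\Lambda^{-(1/\nu'-1)j}\;,
\]
and we apply \eqref{eq:early}. If $j>\nu'\Delta$, then \eqref{eq:late} and \eqref{eq:overlap} give $\Leb(\msf_j)\leq C(a^{1-\nu/\nu'}\zeta^2)^{dj}$. This proves \eqref{eq:geometric}.

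\emph{Step 4: the set $\msg$.} Put
\[
\msg=\msb_r\setminus\bigcup\nolimits_{j\geq J}\big(z_*+\msf_j/\sqrt n\big)\;.
\]
By \eqref{eq:laplace} and \eqref{eq:geometric}, the removed set has $\bpi$-measure at most $C\kappa^J$. We fix $J$, independent of $n$ and $\tau$, so that this is at most $\epsilon/2$.

By \hyp{h:rho}, for every $\ell$ we have $\brho\leq C_\ell s^{-d}\zeta^{-\ell j}$ outside $\msd_j$. Fix $\ell$ with $\zeta^{-\ell}a^{-d}<1$. For $j\geq J$, the set $\Tb^{k_\tau+j}\msg$ does not meet $\msd_j$. For all $k\in\zset$, $\Leb(\Tb^k\msg)\leq Ca^{-dk}n^{-d}$. Therefore
\[
\sum_{k\in\zset}\brho(\Tb^k\msg)\leq Cs^{-d}n^{-d}a^{-dk_\tau}\Big\{\sum_{j=-\infty}^{J-1}a^{-dj}+\sum_{j\geq J}(\zeta^{-\ell}a^{-d})^j\Big\}\leq C/R_n\;,
\]
where the last step is \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:hot}(b)]
Some $q_*\in\mathcal M$ has the same $\Lambda$ and $\iota$ as $\Tf$. Apply Proposition~\ref{prop:main} there with $\epsilon=\alpha_*/2$. This gives an $(\alpha_*/2,C/R_n)$-obstruction for all weight sequences at once, and Lemma~\ref{lem:obstruction} applies.
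\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:cold}]
For $\tau=1$, condition (ii) holds at every minimizer with $\beta'=0$, and $R_n=n^{d/2}$. The sets given by Proposition~\ref{prop:main} at distinct minimizers are disjoint for large $n$. Their union gives, for every $\epsilon>0$, a $(1-\epsilon,C_\epsilon n^{-d/2})$-obstruction for all weight sequences. Lemma~\ref{lem:obstruction} yields the lower bound on $E^\varpi$. If $N=o(n^{d/2})$, it also yields $\limsup_n\PP(\widehat Z_N/Z\geq t)\leq\epsilon/t$ for all $\epsilon,t>0$. Finally, plain IS is the case $\varpi=\1_{\{0\}}$, for which $M^\varpi=\sup\bpi/\brho\leq Cn^{d/2}$ by \eqref{eq:laplace}.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:hot}(a)}
\label{app:upper}
Since $g_k\geq a^{-k/2}$, we have $K\geq2k_\tau$. By \eqref{eq:W},
\[
W(x)=\sum_{k=0}^K\Phi(\Tf^kx)\;,\qquad\Phi(z)=\frac{\bpi(z)}{\sum_{j=0}^Ka^{-dj}\brho(\Tb^jz)}\leq\frac{\bpi(z)}{\brho(z)}\;.
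\]
If $\tau<2$, then $K$ is bounded and \eqref{eq:laplace} gives $W\leq Cn^{d/2}\leq CR_n$. Assume from now on that $\tau\geq2$. Then \eqref{eq:laplace} gives
\begin{equation}
\label{eq:crude}
\Phi\leq Cn^ds^d\rme^{-nH/2}\;.
\end{equation}

By \hyp{h:stable}, for each $z_*$ there is a norm $|\cdot|_*$ in which the differential of $\Tf$ at $z_*$ is a strict contraction. Choose $\mu\in(0,1)$ and small disjoint balls $\msv_*$ for these norms, centred at the points $z_*$, on which
\[
|\Tf z-z_*|_*\leq\mu|z-z_*|_*\;,\qquad H(z)\geq c|z-z_*|_*^2\;.
\]
Outside these balls $H$ is bounded below by a positive constant, so $\Phi\leq Cn^d\rme^{-cn}$ there.

Let $z\in\msv_*$ and $t=\sqrt n|z-z_*|_*$. Lemma~\ref{lem:linear} applies at every minimizer with the sequence $g_k$ of $\Tf$. Let $j$ be the largest integer in $[0,K]$ with $g_j|z-z_*|\leq\delta s$, and put $j=0$ if there is none. If there is one, Lemma~\ref{lem:linear} gives $|\Tb^jz-z_*|\leq s\leq1$, hence $\brho(\Tb^jz)\geq cs^{-d}$. If there is none, we use \eqref{eq:crude}. In both cases,
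\begin{equation}
\label{eq:Phi}
\Phi(z)\leq Cn^ds^da^{dj}\rme^{-ct^2}\leq CR_n\,a^{d(j-k_\tau)}\rme^{-ct^2}\;.
\end{equation}
If $j=K$, then $a^{d(j-k_\tau)}\leq a^{dK/2}$. If $j<K$, then $g_{j+1}|z-z_*|>\delta s$, so $g_j/g_{k_\tau}\geq c/t$. By \eqref{eq:g}, $g_j/g_{k_\tau}$ is at most $(2\Lambda)^{j-k_\tau}$ if $j\geq k_\tau$, and at most $\Lambda^{j-k_\tau}$ otherwise. Hence $a^{d(j-k_\tau)}\leq C(t^{c_1}+t^{c_2})$, where $c_1=d\gamma h/\log(2\Lambda)$ and $c_2=d\gamma h/\log\Lambda$. So \eqref{eq:Phi} becomes
\[
\Phi(z)\leq CR_n\{\psi(t)+a^{dK/2}\}\;,\qquad\psi(t)=(t^{c_1}+t^{c_2})\rme^{-ct^2}\;.
\]

A forward orbit which enters some $\msv_*$ stays there, and $t$ is then multiplied by at most $\mu$ at each step. So each interval $(\mu^{\ell+1},\mu^\ell]$, $\ell\in\zset$, contains at most one of the successive values of $t$. Since $\psi(0)=0$,
\[
W(x)\leq CR_n\sum_{\ell\in\zset}\sup_{(\mu^{\ell+1},\mu^\ell]}\psi+CR_n(K+1)a^{dK/2}+C(K+1)n^d\rme^{-cn}\;.
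\]
The series converges, $(K+1)a^{dK/2}$ is bounded, $K=O(\log n)$ and $R_n\geq1$. Thus $W\leq CR_n$. \qed

\subsection{Proof of Theorem~\ref{theo:friction}}
\label{app:friction}
In this proof, constants depend only on $u,\rho,A$. Fix a minimizer and translate it to $q_*=0$. Since $\gamma h\leq1$, we have $a\geq1/\rme$ and $h^3\leq A\gamma h\leq2A(1-a)$.

\emph{Step 1: a growth bound, uniform in $h$ and $\gamma$.} We claim that there are $\delta,C>0$ such that
\begin{equation}
\label{eq:uniform}
|\Tb^kz|\leq Ca^{-k/2}|z|\qquad\text{whenever }k\geq0\text{ and }a^{-k/2}|z|\leq\delta\;.
\end{equation}
Lemma~\ref{lem:linear} is not uniform as $\gamma\to0$. We use instead the energy, corrected by the usual cross term for damped systems and the usual first-order term for the symplectic Euler scheme:
\[
\mathcal E(q,v)=u(q)+\frac a2|v|^2+\frac{1-a}{2h}\,q\cdot v-\frac h2\,\nabla u(q)\cdot v\;.
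\]
Let $(q',v')=\Tf(q,v)$. Substituting $av=v'+h\nabla u(q)$ and $q'=q+hv'$ gives the identity
\begin{multline}
\label{eq:energy}
\mathcal E(q',v')-a\mathcal E(q,v)=\Big[u(q')-u(q)-\tfrac12\{\nabla u(q)+\nabla u(q')\}\cdot(q'-q)\Big]\\
+(1-a)\Big[u(q)-\tfrac12\,q\cdot\nabla u(q)\Big]\;.
\end{multline}
Near the origin, the first bracket is the error of the trapezoidal rule and is $O(h^3|v'|^3)$. The second bracket is $O(|q|^3)$.

In the coordinates $(x,v)=(\omega q,v)$ of one frequency, the quadratic part of $2\mathcal E$ is
\[
x^2+av^2+\{(1-a)/\eta-\eta\}\,xv\;,\qquad\eta=h\omega\;.
\]
Both $\eta$ and $(1-a)/\eta\leq\gamma/\omega$ lie in $(0,1]$. So this form is at least $x^2+v^2/\rme-|xv|$, which is positive definite. Hence, on a fixed neighbourhood of the origin, $\mathcal E(z)\asymp|z|^2$ and $|\Tb z|\leq C|z|$. On a smaller fixed neighbourhood, \eqref{eq:energy} then gives
\[
a\,\mathcal E(\Tb z)\leq\mathcal E(z)\big\{1+C(1-a)\mathcal E(z)^{1/2}\big\}\;.
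\]

Put $f_i=a^i\mathcal E(\Tb^iz)$. Assume by induction that, for all $i<k$, the point $\Tb^iz$ lies in the smaller neighbourhood and $f_i\leq2f_0$. Since $(1-a)\sum_{i<k}a^{-i/2}\leq2a^{-k/2}$, we get
\[
f_k\leq f_0\exp\big(Ca^{-k/2}|z|\big)\leq f_0\,\rme^{C\delta}\;,\qquad|\Tb^kz|\leq C|\Tb^{k-1}z|\leq C\delta\;.
\]
For small $\delta$ this closes the induction, and $f_k\leq2f_0$ gives \eqref{eq:uniform}.

\emph{Step 2: the obstruction.} Fix $r$ with $\bpi(\msb_r)\geq3\alpha_*/4$ for large $n$. For $t>0$, define
\[
\msd=\{(q,v):t|v|\leq|q|\ \text{ and }\ t|v||q|^2\leq1\}\;.
\]
We have $\Leb(\msd)=Ct^{-d}\int\min(|q|,|q|^{-2})^d\,\mathrm dq\leq Ct^{-d}$. For every $k\geq0$,
\[
\Leb(\msd\cap\Tb^k\msb_r)\leq Ct^{-d}a^{-dk}n^{-d}\;.
\]
Indeed, if $a^{-k/2}r/\sqrt n\leq\delta$, then \eqref{eq:uniform} gives $t|v|\leq|q|\leq Ca^{-k/2}/\sqrt n$ on this set. Otherwise $a^{-dk}n^{-d}\geq c$, and the bound on $\Leb(\msd)$ suffices. By \eqref{eq:laplace}, it follows that $\bpi(\msb_r\cap\Tf^k\msd)\leq C_3t^{-d}$ for all $k\geq0$.

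Take $t^d=4C_3|\varpi|/\alpha_*$ and set
\[
\msg=\msb_r\setminus\bigcup_{k\geq0,\ \varpi_k>0}\Tf^k\msd\;,\qquad\mso=\msd^c\cup\bigcup_{k<0,\ \varpi_k>0}\Tb^k\msb_r\;.
\]
Then $\bpi(\msg)\geq\alpha_*/2$, and $\Tb^k\msg\subset\mso$ whenever $\varpi_k>0$. As $\rho$ is bounded and has all moments, Markov's inequality gives
\[
\brho(\msd^c)\leq\brho(|q|<t|v|)+t^d\,\PE_{\brho}\big[|v|^d|q|^{2d}\big]\leq Ct^ds^d\;.
\]
For $k<0$ we have $\brho(\Tb^k\msb_r)\leq Cs^{-d}n^{-d}\leq Cs^d$, because $s^2\geq1/n$. So $(\msg,\mso)$ is an $(\alpha_*/2,C|\varpi|s^d)$-obstruction, and Lemma~\ref{lem:obstruction} concludes. \qed

\subsection{Proof of Theorem~\ref{theo:gauss}}
\label{app:gauss}
Let $\varphi_m$ be the maximum of the standard Gaussian pdf on $\rset^m$, and let $\xi$ have that pdf. The formulas for the volume of a ball and for $\PE|\xi|^m$ give
\begin{equation}
\label{eq:ball}
\varphi_m\,\PE\big[\Leb\{x:|x|\leq|\xi|\}\big]=\frac{\Gamma(m+1)}{2\,\Gamma(m/2+1)^2}\leq2^{m-1}\;,
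\end{equation}
where the inequality follows from the duplication formula. Consequently, if $m=d$ and $X$ is independent of $\xi$ with pdf at most $V\varphi_d$, then
\begin{equation}
\label{eq:smallball}
\PP(|X|\leq\lambda|\xi|)\leq V(2\lambda)^d/2\qquad\text{for all }\lambda>0\;.
\end{equation}

\emph{Step 1: normal modes.} Write $\pi=\Normal(q_*,\Sigma)$ and $\mass^{-1/2}\Sigma^{-1}\mass^{-1/2}=O\Omega^2O^\top$, with $O$ orthogonal and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_d)$. Replace $q$ by $\Omega O^\top\mass^{1/2}(q-q_*)$ and $p$ by $O^\top\mass^{-1/2}p$. Then $\bpi=\Normal(0,\Id_{2d})$, and $\Tb$ acts on $(q_i,p_i)$ by $B_{h\omega_i}$. Under $\brho$, we have $p\sim\Normal(0,\tau\Id)$, and $q$ is independent of $p$ with pdf at most $V\varphi_d$, where $V=\|\rho\|_\infty/\|\pi\|_\infty$.

\emph{Step 2: backward orbits stay in a cone.} Put $t=2(2|\varpi|)^{1/d}\geq2$ and $\msc=\{(q,p):|q|\leq3t|p|\}$. Let $z\sim\bpi$, $k\geq0$ and $(q',p')=a^{k/2}\Tb^kz$. In mode $i$, let $r_1,r_2$ be the rows in Lemma~\ref{lem:rows}, and write $r_1=c_ir_2+r^\perp$ with $r^\perp\cdot r_2=0$. By that lemma, $|c_i|\leq2$ and $\sigma_i=|r_2|\geq1/\sqrt2$. Also $|r^\perp|=1/\sigma_i$, since the determinant is $1$. Hence
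\[
p'_i=\sigma_i\xi_i\;,\qquad q'_i=c_ip'_i+\xi'_i/\sigma_i\;,
\]
where $\xi,\xi'$ are independent standard Gaussian vectors in $\rset^d$. Thus $|q'|\leq2|p'|+\sqrt2|\xi'|$ and $|p'|\geq|\xi|/\sqrt2$. If $|q'|>3t|p'|\geq(2+2t)|p'|$, it follows that $|\xi|<|\xi'|/t$. By \eqref{eq:smallball},
\[
\PP(\Tb^kz\notin\msc)\leq(2/t)^d/2=1/(4|\varpi|)\;,\qquad\brho(\msc)\leq V(6t\sqrt\tau)^d/2=12^d\tau^{d/2}|\varpi|V\;.
\]

\emph{Step 3: the obstruction.} Let $\msb\subset\rset^{2d}$ be the centred ball with volume $2\cdot4^d/\varphi_{2d}$. By \eqref{eq:ball} and Markov's inequality, $\bpi(\msb)\geq3/4$. For $k<0$, the map $\Tb^k$ decreases volumes, and $\brho\leq V\varphi_{2d}$. So $\brho(\Tb^k\msb)\leq2\cdot4^dV\leq12^dV$. Set
\[
\msg=\msb\cap\bigcap_{k\geq0,\ \varpi_k>0}\Tf^k\msc\;,\qquad\mso=\msc\cup\bigcup_{k<0,\ \varpi_k>0}\Tb^k\msb\;.
\]
This is a $(1/2,\vartheta)$-obstruction with $\vartheta=2\cdot12^d\tau^{d/2}|\varpi|V$. Lemma~\ref{lem:obstruction} gives $E^\varpi\geq1/(4\vartheta)$, which is the claim. \qed

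\subsection{Proof of Theorem~\ref{theo:mcmc}}
\label{app:mcmc}
The upper bound in (a) follows from \eqref{eq:doeblin} and Theorem~\ref{theo:hot}(a), because $(2M^\varpi+N-2)/(N-1)\leq1+4M^\varpi/N$.

Let $(\msg,\mso)$ be an $(\alpha,\vartheta)$-obstruction, let $Y_0\sim\brho$ and $m\geq1$. The point $Y_m$ is one of $1+m(N-1)\leq mN$ variables with law $\brho$, and $U_m\in\msg$ implies $Y_m\in\mso$. Hence
\begin{equation}
\label{eq:hit}
\PP(U_m\in\msg)\leq\PP(Y_m\in\mso)\leq mN\vartheta\;.
\end{equation}
Part (b) follows from \eqref{eq:hit} and the $(1-\epsilon,C_\epsilon n^{-d/2})$-obstructions in the proof of Theorem~\ref{theo:cold}.

Let $D(m)$ be the left-hand side of \eqref{eq:doeblin}. Lemma~\ref{lem:obstruction} gives $\tilde\pi(\mso)\geq\alpha$, so \eqref{eq:hit} yields
\begin{equation}
\label{eq:D}
D(m)\geq\alpha-mN\vartheta\;.
\end{equation}
We may assume $\tmix<\infty$. The Dobrushin coefficient of $P^{\tmix}$ is at most $1/2$, so $D(\ell\,\tmix)\leq2^{-\ell}$. Taking $\ell=\lceil\log_2(2/\alpha)\rceil$ in \eqref{eq:D} gives $N\tmix\geq\alpha/(2\ell\vartheta)$. With $\tmix\geq1$ and the obstruction of Appendix~\ref{app:lower}, this proves the lower bound in (a). With the obstruction of Appendix~\ref{app:friction}, it proves (c) for Theorem~\ref{theo:friction}. For Theorem~\ref{theo:gauss} we have $\alpha=1/2$, and \eqref{eq:D} with $m=\tmix$ gives $N\tmix\geq1/(4\vartheta)$ directly. \qed

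\end{document}
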